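# Nearly Tight Reservoir Trade-offs for Incremental Centroid Summarization of I.I.D. Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Centroid-based extractive summarization outputs the $k$ sentences whose representations lie nearest to the mean. When sentences arrive one at a time, CoverSumm (Chowdhury et al., 2024) draws this summary from a small reservoir, which it occasionally rebuilds from the full collection. Its analysis suggests that, in dimension $D$, a reservoir of size $O(k)$ needs only $O(D\log n)$ rebuilds over $n$ arrivals. We show that no reservoir policy can offer this guarantee. For every capacity $m\le cn$, where $c>0$ is an absolute constant, there is an i.i.d. stream on $[-1,1]$ that forces $\Omega(\min\{n,n^{3/2}/m\})$ expected rebuilds. For fixed $k$, this bound is tight up to a factor $O(\log^{3/2}n)$. If $8k\le m\le n$, a policy with unrestricted computation makes $O(\sqrt k\,(n\log n)^{3/2}/m)$ expected rebuilds on every i.i.d. stream, whatever the dimension. If $(4D+10)k\le m\le n$, a second policy makes $O((Dn\log n)^{3/2}/m)$ expected rebuilds and verifies its own exactness between them in $O(mD)$ arithmetic operations per step.

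## 1 Introduction

A summary of product reviews becomes stale as new reviews come in. In CentroidRank (Radev et al., 2004), the summary consists of the $k$ sentences closest to the centroid of all sentence representations. Each arrival moves the centroid, so an old sentence may enter the summary at any time.

Chowdhury et al. (2024) address this with CoverSumm. The algorithm keeps a reservoir of likely candidates, and searches a cover tree for a new one when the centroid has drifted too far or the reservoir is full. Their Propositions 5 and 6 state that there are $O(D\log n)$ searches and that the reservoir eventually has size $O(k)$. However, the first proof does not count searches caused by a full reservoir, and the second bound hides a data-dependent constant. It is therefore unclear how many searches a given capacity can save, either in CoverSumm or in a better design.

In this paper, we answer this question for i.i.d. streams. For fixed $k$ and capacity $8k\le m\le cn$, the optimal expected number of rebuilds on the worst distribution is
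$$\min\{n,\;n^{3/2}/m\}$$
up to logarithmic factors. Thus, in the worst case, a reservoir of at most $\sqrt n$ points saves only a constant factor over searching at every step. A reservoir of $cn$ points must still be rebuilt $\Omega(\sqrt n)$ times. We know of no earlier lower bound for this trade-off. Our contributions are:

- We prove the lower bound on the real line, against all online policies. A single distribution gives the same bound for all large $n$ and all $m\le cn/\log^2 n$, with a loss of $\log^2 n$ (Section 3).
- We give an efficient, self-checking policy for $m\ge(4D+10)k$. It meets the lower bound within a factor $O((D\log n)^{3/2})$ (Section 4).
- We show that the line is essentially the hardest case for fixed $k$. With unrestricted computation and $m\ge8k$, the lower bound is met within $O(\sqrt k\log^{3/2}n)$ in every dimension. This result also covers medoids under an arbitrary dissimilarity (Section 4.1).

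The upper bounds need no assumption on moments, density or numerical precision, and the policies do not know the distribution.

## 2 Preliminaries & Background

In this section, we define reservoir policies and recall one geometric tool. Logarithms are to base 2, and $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Problem Formulation

Items $x_1,\dots,x_n$ are drawn independently from a distribution $P$, and $\mathcal X_t$ denotes the first $t$ of them. Items with equal values remain distinct. Given a measurable real-valued dissimilarity $d$, the score of an item $v$ at time $t$ is
$$f_t(v)=\sum_{s\le t}d(v,x_s).$$
Lower scores rank ahead. Ties are broken by independent uniform tags attached to the items. We write $T_t(q)$ for the $q$ best items of $\mathcal X_t$ (all of them if $t\le q$). The summary is $\mathbf S_t=T_t(k)$.

CentroidRank is the case $d(v,x)=\|v-x\|^2$ on $\mathbb R^D$. Indeed, $f_t(v)$ is then $t\|v-\mu_t\|^2$ plus a term independent of $v$, where $\mu_t$ is the centroid of $\mathcal X_t$.

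**Reservoir Policies.** A *policy of capacity $m$* chooses sets $\mathcal R_t$ with
$$\mathbf S_t\subseteq\mathcal R_t\subseteq\mathcal X_t,\qquad|\mathcal R_t|\le m.$$
The choice may depend on the first $t$ items and on private randomness. Step $t$ is a *rebuild* if $\mathcal R_t\not\subseteq\mathcal R_{t-1}\cup\{x_t\}$. Discarding items and admitting the new item are free.

CoverSumm, with the admission radius used in its correctness proof and $c_{\max}=m$, yields such a policy. If a search returns more than $m$ items, keep only $\mathbf S_t$, since the next step searches again anyway. Every rebuild is then one of its tree searches.

### 2.2 Volumetric Spanners

We use the following result of Bhaskara et al. (2023, Theorem 3.6), which builds on Hazan and Karnin (2016). Every finite family of vectors in $\mathbb R^q$ has a subfamily of at most $3q$ vectors such that each member of the family is a linear combination of them, with coefficients of Euclidean norm at most 1. Such a *volumetric spanner* can be found in polynomially many arithmetic operations.

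## 3 A Lower Bound on Rebuilds

In this section, we construct hard streams for CentroidRank. Half of the items are spread over $[-1,1]$ and move the centroid by about $1/n$ per step. The other half are packed into an interval of length about $1/m$. While the centroid is in that interval, it has many more than $m$ possible next neighbours. It spends about $n^{3/2}/m$ steps there.

**Proposition 1 (Lower bound).** *Let $n$ be sufficiently large and $1\le k\le m$. The following hold for CentroidRank, even against policies that know the distribution.*

*(a) If $m\le cn$, some distribution on $[-1,1]$ forces every policy of capacity $m$ to make at least $c\min\{n,n^{3/2}/m\}$ expected rebuilds.*

*(b) One distribution on $[-1,1]$, independent of $n,m,k$, forces at least $c\min\{n,n^{3/2}/(m\log^2n)\}$ expected rebuilds whenever $m\le cn/\log^2n$.*

*Proof.* Let $K=1000$. Let $P=\frac12U+\frac12P'$, where $U$ is uniform on $[-1,1]$ and $P'$ has a symmetric density on $[-1,1]$. Suppose that
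$$m\ge\log n,\qquad K/n\le w\le n^{-1/2},\qquad P\text{ has density at least }Km\text{ on }[0,w].\tag{1}$$
We show that (1) forces $cn^{3/2}w$ expected rebuilds. Fix $t$ with $n/2\le t<n$.

First, we locate the centroid. With probability at least $1/2$, at least $t/4$ of the first $t$ items come from $U$, and the others have a sum of absolute value at most $2\sqrt t$. Condition on the component labels and on those other items. By the local central limit theorem, the sum of the uniform items has density at least $c/\sqrt t$ on $[-3\sqrt t,3\sqrt t]$. Since $tw\le\sqrt t$,
$$\Pr\big(\mu_t\in[w/3,2w/3]\big)\ge cw\sqrt n.\tag{2}$$

Next, divide the line into half-open cells of length $\beta=1/(100mn)$. Any given $20m$ cells inside $[0,w]$ are all empty at time $t$ with probability at most $e^{-100m}$. Hence, except with probability $100mn\cdot2^{40m}e^{-100m}\le n^{-2}$, every run of $40m$ consecutive cells inside $[0,w]$ has at least $20m$ occupied cells.

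Condition on a history that satisfies this property and the event in (2). With probability $1/8$, the item $x_{t+1}$ comes from $U$ and lies in $[1/2,1]$. In that case $\mu_{t+1}$ is uniform on an interval $I\subseteq[0,w]$ of length between $1/(2n)$ and $1/n$. This interval contains at least $20m$ occupied cells. At most $3m$ cells contain a point of $\mathcal R_t$ or are adjacent to a cell that does. So $\mu_{t+1}$ lands in one of the other occupied cells with probability at least $17m\beta/|I|\ge0.17$.

When it does, some old item is closer than $\beta$ to $\mu_{t+1}$, whereas every point of $\mathcal R_t\cup\{x_{t+1}\}$ is farther than $\beta$. Step $t+1$ is then a rebuild. Summing over $t$ gives $cn^{3/2}w$.

For (a), we may increase $m$ to at least $\sqrt n$. Take $w=1/(4Km)$ and let $P'$ be uniform on $[-w,w]$. Then (1) holds.

For (b), let $P'$ mix the uniform distributions on $[-2^{-i},2^{-i}]$, $i\ge1$, with weights $1/(i(i+1))$. For $w=2^{-i}\ge1/n$, the density of $P$ on $[0,w]$ is at least $1/(8w\log^2n)$. Increase $m$ to at least $\log n$, and take the largest such $w$ not exceeding $\min\{n^{-1/2},1/(8Km\log^2n)\}$. Again (1) holds. ∎

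**Discussion.** By (b), CoverSumm with any constant capacity performs $\Omega(n)$ expected tree searches on one fixed, bounded, one-dimensional distribution. Constant-factor approximation does not help. If the reservoir need only contain a $\gamma$-approximate nearest neighbour of the centroid, each of its points rules out at most $3\lceil\gamma\rceil$ cells. The proof then applies with $\lceil\gamma\rceil m$ in place of $m$.

## 4 Pivot-based Reservoirs

In this section, we construct policies that nearly meet Proposition 1. They compare every item with a *pivot* that ranks somewhat behind the summary. Besides the leading items, they retain items according to how easily this comparison could reverse.

**Fragility.** For items $j,v$, put $g_{jv}(x)=d(v,x)-d(j,x)$ and $W_t(j,v)=f_t(v)-f_t(j)$. For $\theta\ge0$, define
$$\eta_{jv}(\theta)=\mathbb E_{X\sim P}\min\{1,g_{jv}(X)^2/\theta^2\}.$$
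Throughout, $0/0=0$ and $a/0=\infty$ for $a>0$. The function $\eta_{jv}$ is continuous and non-increasing, tends to zero, and satisfies $\eta_{jv}(2\theta)\ge\eta_{jv}(\theta)/4$. For $0<y\le\eta_{jv}(0)$, let $\theta_{jv}(y)$ be the largest solution of $\eta_{jv}(\theta)=y$. It is positive if $y<\eta_{jv}(0)$.

The *fragility* of the pair at time $t$ is $\eta_{jv}(|W_t(j,v)|)$. To see what it measures, let $Z_{jv}=\sum_{t<s<t+\ell}|g_{jv}(x_s)|$, ignoring times after $n$. Conditionally on the first $t$ items, Cauchy–Schwarz gives
$$\mathbb E\min\{1,Z_{jv}^2/\theta^2\}\le\ell^2\eta_{jv}(\theta).\tag{3}$$
In particular, the pair changes order during $[t,t+\ell)$ with probability at most $\ell^2$ times its fragility.

Fix an integer $1\le h\le n$. Let $\varphi_t(j)$ be the $h$-th largest fragility between $j$ and another item of $\mathcal X_t$, or $0$ if $t\le h$. Define
$$B_t(L)=\frac1h\,\mathbb E\sum_{j\in T_t(20h)}\min\{1,L\varphi_t(j)\}.$$
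Our policies rest on two propositions, both valid for every $P$ and $d$ (proofs in Appendices A.2 and A.3).

**Proposition 2 (Fragile comparisons are rare).** *For every $L\ge1$,*
$$\sum_{t\le n}B_t(L)\le Cn^{3/2}\sqrt{L\log n}\,/h.$$

**Proposition 3 (Changes of a sampled leader).** *Mark each item independently with probability $p=1/(20h)$. Let $J_t$ be the best marked item at time $t$, or a null symbol if there is none. Then*
$$\sum_{t<n}\Pr(J_{t+1}\ne J_t)\le Cn^{3/2}\sqrt{\log n}\,/h.$$

**Outline.** To each time $t$ we associate a *seed* $\mathcal C_t\subseteq\mathcal X_t$ of size at most $m-h$ and a *failure time* $\zeta_t>t$. Whether $\zeta_t\le u$ is known at time $u$, and
$$\mathbf S_u\subseteq\mathcal C_t\cup\{x_{t+1},\dots,x_u\}\qquad\text{for }t\le u<\zeta_t.\tag{4}$$
For $t\le5h$, the seed is all of $\mathcal X_t$ (empty if $t\le0$) and never fails. For $t>5h$, we choose the pivot $j$ uniformly among the items of ranks $4h+1,\dots,5h$. The seed consists of $T_t(5h)$ and further items, chosen in one of two ways.

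**Spanner Seeds.** These apply to CentroidRank, with $h=\lfloor m/(4D+10)\rfloor$. Write $W_v=W_t(j,v)$ and $z_v=(2(j-v),\|v\|^2-\|j\|^2)\in\mathbb R^{D+1}$. Then
$$\Delta_v(u):=W_u(j,v)-W_v=\Big\langle z_v,\sum_{t<s\le u}(x_s,1)\Big\rangle.$$
We successively remove $h$ *layers* from $\mathcal X_t\setminus T_t(5h)$ and add them to the seed. Each layer consists of

- a volumetric spanner of the vectors $z_v/W_v$ of the remaining items with $W_v>0$, and
- a basis chosen among the vectors $z_v$ of the remaining items with $W_v=0$.

A layer has at most $4(D+1)$ items and may be empty. The seed fails at the first time $u$ at which either of these tests fails:

1. At least $k$ items of $T_t(5h)$ are ahead of $j$.
2. Some layer satisfies $\sum_{v\in\text{layer}}\Delta_v(u)^2/W_v^2<1$.

**Fragility Seeds.** These apply to any $d$, with $h=\lfloor m/8\rfloor$. Let $\hat\eta^{\,t}_{jv}$ be defined like $\eta_{jv}$, with $P$ replaced by the empirical distribution of $\mathcal X_t$. We add the $2h$ items $v\ne j$ with the largest $\hat\eta^{\,t}_{jv}(|W_t(j,v)|)$. The seed fails when the inclusion in (4) first fails.

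**Schedule.** Let $H$ be the largest power of two with $H\le h$. Choose a uniform shift $s_0\in\{0,\dots,H-1\}$. A *window* is an integer interval $[t,t+\ell)$ with $\ell\mid H$ and $t\equiv s_0\pmod\ell$. At time $u$, take the longest window $[t,t+\ell)$ that contains $u$ and has $\zeta_t>u$. The reservoir is $\mathcal C_t$ together with all arrivals after time $t$. The window of length one always qualifies, so this defines a policy of capacity $m$.

### 4.1 Theoretical Analysis

We first reduce the number of rebuilds to the failure probabilities of the seeds. Let $b(t,\ell)=\Pr(\zeta_t<t+\ell,\ \zeta_t\le n)$.

**Proposition 4 (Cost of the schedule).** *If $\sum_{t\le n}b(t,\ell)\le\Gamma\ell$ for all $\ell\le h$, the expected number of window changes, and hence of rebuilds, is $O(n/h+\Gamma\log n)$.*

*Proof.* A window is abandoned only when it ends or fails, and it is never used again. A window in use either has length $H$ or is one half of a window that has failed. At most $n/H+2$ windows of length $H$ meet the stream. Because the shift is uniform and independent, the expected number of failed windows of length $\ell$ is $\ell^{-1}\sum_tb(t,\ell)\le\Gamma$. There are $O(\log n)$ lengths. ∎

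**Proposition 5 (A self-checking policy).** *Let $(4D+10)k\le m\le n$. For CentroidRank on any i.i.d. stream in $\mathbb R^D$, spanner seeds give an exact policy. It reads items outside its reservoir at an expected*
$$O\big((Dn\log n)^{3/2}/m\big)$$
*steps, each of which takes polynomially many arithmetic operations. Every other step takes $O(mD)$ operations.*

*Proof.* We first verify (4). Suppose both tests pass at time $u$, and let $v\in\mathcal X_t\setminus\mathcal C_t$. This item was available when each layer was chosen. If $W_v>0$, the spanner property and Cauchy–Schwarz, applied to the layer in test 2, give $|\Delta_v(u)|<W_v$. If $W_v=0$, test 2 forces $\Delta=0$ on that layer's basis, so $\Delta_v(u)=0$. In both cases $v$ is still behind $j$. By test 1, it is not in $\mathbf S_u$. Both tests pass at $u=t$.

Now condition on the first $t$ items and the pivot, and put $\varphi=\varphi_t(j)$. Fewer than $h$ items have fragility above $\varphi$ with $j$. We can therefore choose $3h$ items of $T_t(4h)$ with fragility at most $\varphi$. Since $k\le h$, test 1 fails only if at least $2h$ of them change order with $j$. By (3) and Markov's inequality,
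$$\Pr\big(\text{test 1 fails during }[t,t+\ell)\big)\le2\ell^2\varphi.\tag{5}$$

One of the $h$ layers contains no item of fragility above $\varphi$. If test 2 fails during the interval, then $\sum_v\min\{1,Z_{jv}^2/W_v^2\}\ge1$ over that layer. By (3), this has probability at most $4(D+1)\ell^2\varphi$.

Averaging over the pivot and the history gives $b(t,\ell)\le B_t((4D+6)\ell^2)$. By Proposition 2, Proposition 4 applies with $\Gamma=Cn^{3/2}\sqrt{D\log n}/h$. Between window changes, the tests and the summary need only $O(m)$ inner products with running sums and a selection within the reservoir. ∎

The next result removes the dimension altogether (proof in Appendix A.4).

**Proposition 6 (A dimension-free policy).** *Let $8k\le m\le n$. For every dissimilarity $d$ and every distribution $P$, fragility seeds give a policy of capacity $m$ with*
$$O\big(\sqrt k\,(n\log n)^{3/2}/m\big)$$
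*expected rebuilds.*

The difficulty is that an unbounded number of directions may bring an omitted item ahead of the pivot. The proof therefore looks backwards from the time of failure, when only $k$ items matter. This policy may inspect all past items to detect a failure, so it is not a fast algorithm. Its role is to show that, for fixed $k$, no distribution or dimension improves Proposition 1(a) by more than $O(\log^{3/2}n)$.

Finally, the dependence on the summary size cannot be dropped (proof in Appendix A.5).

**Proposition 7 (Dependence on the summary size).** *If $4\le k\le m\le n/8$, some distribution on unit vectors in dimension $\lceil10n^2/k\rceil$ forces $\Omega(k)$ expected rebuilds for CentroidRank.*

Taking $m=8k$ and $n=64k$ shows that $\sqrt k$ in Proposition 6 cannot be replaced by $k^{1/2-\epsilon}$ for any $\epsilon>0$.

## 5 Conclusion

For fixed $k$ and $8k\le m\le cn$, we determined the optimal number of reservoir rebuilds on worst-case i.i.d. streams to within $O(\log^{3/2}n)$. The speedups measured for CoverSumm are consistent with this result, but boundedness and independence of the data cannot explain them. Our lower bounds concern rebuilds and do not bound running time. The logarithmic gap and the full dependence on $k$ remain open. So does the question of whether an efficient self-checking policy must pay a factor depending on $D$.

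## A Theoretical Proofs

### A.1 Maxima of Affine Functions

Part (a) below is the bound of Kane (2014), for biased bits. Part (b) is a variant of the Littlewood–Offord theorem for polytopes of O'Donnell et al. (2019), in which each function may have few large coefficients. The proof adapts Kane's argument.

**Lemma 1.** *Let $\xi_a$ be at most $n$ independent Bernoulli$(\tau)$ variables, with $0<\tau<1$ and $n\ge2$. Put $\nu=\tau(1-\tau)$. Let $F(\xi)=\max_i(b_i+\sum_aw_{ia}\xi_a)$ be a maximum of at most $n$ affine functions.*

*(a) The expected number of bits whose toggling changes the truth of $F\le0$ is at most $C\sqrt{n\log n/\nu}$.*

*(b) If $0<\rho\le\sum_a\min\{1,w_{ia}^2\}\le8\rho$ for every $i$, then $\Pr(-1\le F\le0)\le C\sqrt{\log n/(\nu\rho)}$.*

*Proof.* Let $\chi:\mathbb R\to[0,3]$ and $\sigma:\mathbb R\to[-1,1]$ be non-decreasing, with $\sigma$ odd. Let $i(\xi)$ be the least maximizing index, and set $V_a=\chi(F)\,\sigma(w_{i(\xi),a})$. Superscripts 0 and 1 indicate the value assigned to $\xi_a$. We have $\mathbb E[(\xi_a-\tau)V_a]=\nu\,\mathbb E[V_a^1-V_a^0]$. Bernstein's inequality therefore gives
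$$\nu\sum_a\mathbb E[V_a^1-V_a^0]\le3\,\mathbb E\max_i\Big|\sum_a\sigma(w_{ia})(\xi_a-\tau)\Big|\le C\big(\sqrt{\nu M\log n}+\log n\big),\tag{6}$$
where $M=\max_i\sum_a\sigma(w_{ia})^2$.

Put $\delta=F^1-F^0$. Evaluating each maximizer at the other point shows that $w_{i^0a}\le\delta\le w_{i^1a}$. Consequently all three terms in
$$V_a^1-V_a^0=\big(\chi(F^1)-\chi(F^0)\big)\sigma(\delta)+\chi(F^1)\big(\sigma(w_{i^1a})-\sigma(\delta)\big)+\chi(F^0)\big(\sigma(\delta)-\sigma(w_{i^0a})\big)$$
are nonnegative.

For (a), take $\chi(z)=\mathbf 1[z>0]$ and $\sigma=\operatorname{sign}$. The first term equals 1 for every bit being counted. Combine (6) with the trivial bound $n$.

For (b), let $\chi(z)$ be $z+2$ clipped to $[0,3]$, and let $\sigma$ clip to $[-1,1]$. Suppose $F(\xi)\in[-1,0]$, and write $\omega_a=\sigma(w_{i(\xi),a})$. The function $\chi$ has slope 1 within distance 1 of $F(\xi)$, so the first term is at least $\sigma(\delta)^2$. Since $\chi(F(\xi))\ge1$, one of the other terms is at least $|\omega_a-\sigma(\delta)|\ge(\omega_a-\sigma(\delta))^2/2$. Together these are at least $\omega_a^2/3$.

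The left side of (6) is thus at least $\nu\rho\Pr(-1\le F\le0)/3$, while $M\le8\rho$. This proves (b) when $\nu\rho\ge\log n$. Otherwise (b) is trivial. ∎

### A.2 Proof of Proposition 2

Fix $y\in(0,1)$, and call a pair *fragile* if its fragility exceeds $y$. For $i\in T_t(20h)$, let $n_i$ count its fragile partners that rank behind it. Put $N_t=\sum_{i\in T_t(20h)}\min\{h,n_i\}$.

An item $j\in T_t(20h)$ with $\varphi_t(j)>y$ has at least $h/2$ fragile partners behind it, or at least $h/2$ ahead of it. At most $2N_t/h$ items are of the first kind. There are at most $\sum_i\min\{20h,n_i\}\le20N_t$ fragile pairs inside $T_t(20h)$, so at most $40N_t/h$ items are of the second kind.

**Sampling.** Mark items independently with probability $p=1/(20h)$. Let $E_t$ be the event that the best marked item at time $t$ has a marked fragile partner. Given the stream, its probability is at least
$$\sum_{i\in T_t(20h)}p(1-p)^{20h}\big(1-(1-p)^{n_i}\big)\ge cN_t/h^2.$$
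It follows that
$$\frac1h\,\mathbb E\,\#\{j\in T_t(20h):\varphi_t(j)>y\}\le C\Pr(E_t).\tag{7}$$

**Thinning.** Generate $n$ items with their marks, and keep each independently with probability $\tau$. The kept items are distributed as a stream of independent length $\mathrm{Bin}(n,\tau)$. Let $E$ be the above event for the kept items. Each binomial probability integrates to $1/(n+1)$ over $\tau$, so
$$\sum_{t\le n}\Pr(E_t)=(n+1)\int_0^1\Pr\nolimits_\tau(E)\,d\tau.\tag{8}$$

Condition on the set $Q$ of items that are both kept and marked, including their values. The values of the other items are i.i.d. from $P$ and independent of their keep indicators. These indicators are independent Bernoulli$(\tau')$, where $\tau'=\tau(1-p)/(1-\tau p)$. In particular, $\tau'(1-\tau')\ge\tau(1-\tau)/2$.

Call a pair $i,v\in Q$ *eligible* if $\eta_{iv}(0)>y$. Every fragile pair is eligible. Suppose that $y\ge C_0\log n/n$ for a large constant $C_0$. By Chernoff bounds, except with probability $O(n^{-2})$, we have $|Q|\le n/2$ and
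$$yn/4\le\sum_{a\notin Q}\min\{1,g_{iv}(x_a)^2/\theta_{iv}(y)^2\}\le2yn$$
for every eligible pair. Fix values for which this holds.

For each $i\in Q$ with an eligible partner, put
$$F_i=\max_v\big(-W(i,v)/\theta_{iv}(y)\big),$$
where $v$ ranges over these partners and $W$ is the score difference on the kept items. This is a maximum of affine functions of the remaining indicators. If $E$ occurs and $i$ is the best item of $Q$, then $-1\le F_i\le0$. Lemma 1(b), with $\rho=yn/4$, and $\mathbb E|Q|\le np$ give
$$\Pr\nolimits_\tau(E)\le Cn^{-2}+Cnp\sqrt{\frac{\log n}{\tau(1-\tau)\,yn}}.$$
By (8),
$$\sum_{t\le n}\Pr(E_t)\le Cn^{3/2}\sqrt{\log n/y}\,/h.$$
For $y<C_0\log n/n$, this follows from the trivial bound $n$, because $h\le n$. Finally, use (7) and
$$\min\{1,L\varphi\}=L\int_0^{1/L}\mathbf 1[\varphi>y]\,dy.\qquad∎$$

### A.3 Proof of Proposition 3

Marked arrivals account for at most $np$ expected changes. Let $q_t$ be the probability that $J_{t+1}\ne J_t$, given that $x_{t+1}$ is unmarked.

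In the thinning experiment of A.2, call an item outside $Q$ *pivotal* if toggling its keep indicator changes the best item of $Q$. A given item is outside $Q$ with probability at least $1/2$. Given this, it is pivotal with probability $\mathbb E\,q_{\mathrm{Bin}(n-1,\tau)}$. Integrating over $\tau$ gives
$$\sum_{t<n}q_t\le2\int_0^1\mathbb E_\tau[\text{number of pivotal items}]\,d\tau.$$

Fix $Q$ and all values and tags. Nothing is pivotal if $|Q|\le1$. Otherwise, the event that a given $i\in Q$ is best is defined by fewer than $n$ affine inequalities in the indicators. On a finite cube, the strict ones can be made weak by perturbing their constant terms. Apply Lemma 1(a) and sum over $i\in Q$. The integrand is at most $Cnp\sqrt{n\log n/(\tau(1-\tau))}$, which gives the claim. ∎

### A.4 Proof of Proposition 6

**Estimating Fragility.** Put $\lambda_t=C_1\log n/t$, for a large constant $C_1$. With probability at least $1-n^{-2}$, simultaneously for all $t\le n$, all $j,v\in\mathcal X_t$ and all $\theta\ge0$,
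$$\hat\eta^{\,t}_{jv}(\theta)\le4\eta_{jv}(\theta)+\lambda_t,\qquad\eta_{jv}(\theta)\le4\hat\eta^{\,t}_{jv}(\theta)+\lambda_t.\tag{9}$$
To see this, condition on the two items, whose own terms contribute at most $2/t$. Apply Chernoff bounds, with multiplicative error 2 and additive error $O(\log n/t)$, at $\theta=0$ and at every defined $\theta_{jv}(2^{-i})$ with $0\le i\le\lceil\log n\rceil$. Between consecutive thresholds, $\eta_{jv}$ changes by a factor of at most 2. Beyond the last, it is at most $1/n$. Monotonicity and a union bound give (9).

Fix $t>5h$ and $\ell\le h$. Below, $u$ ranges over times in $[t,t+\ell)$ that are at most $n$. Let $j$ be the pivot, and let $\psi\le\varphi_t(j)$ be its $2h$-th largest fragility at time $t$.

Under (9), every $v\in\mathcal X_t\setminus\mathcal C_t$ has empirical fragility at most $4\psi+\lambda_t$ at time $t$. Two more applications of (9) give
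$$\hat\eta^{\,u}_{jv}(|W_t(j,v)|)\le64\psi+21\lambda_t.\tag{10}$$

**Exceptional Events.** Put $\varepsilon_t=\min\{1,k\ell^2\lambda_t\}$. We set aside four events.

*(i) $64\psi+21\lambda_t>1/(4k\ell^2)$.* By Markov's inequality, this has probability at most $CB_t(k\ell^2)+C\varepsilon_t$.

*(ii) At some time $u$, fewer than $k$ items are ahead of $j$.* The proof of (5) applies to any $d$. It bounds the probability by $2B_t(\ell^2)$.

*(iii) At some time $u$, $\varphi_u(j)<\psi/4$.* Condition on the history and the pivot, and assume $\psi>0$. There are $2h$ items $v$ with $|W_t(j,v)|\le\theta_{jv}(\psi)$. By (3), each has $Z_{jv}\le\theta_{jv}(\psi)$ except with probability $\ell^2\psi$. In that case $|W_u(j,v)|\le2\theta_{jv}(\psi)$ throughout, so its fragility stays at least $\psi/4$. More than $h$ exceptions occur with probability at most $2\ell^2\psi$. Thus (iii) has probability at most $2B_t(\ell^2)$.

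*(iv) At some time $u$, $j\notin T_u(20h)$.* Fix the stream, and use the marks of Proposition 3. Consider a possible pivot $j$ for which such a time $u$ exists. At that time, at least $15h$ items outside $T_t(5h)$ are ahead of $j$. With probability at least $c/h$, one of them is marked and $j$ is the only marked item of $T_t(5h)$. Then $J_t=j\ne J_u$. These events are disjoint for different $j$. Hence (iv) has probability at most $C\sum_{u>t}\Pr(J_u\ne J_{u-1})$.

**Looking Backwards.** Suppose that (9) holds, none of (i)–(iv) occurs, and the seed fails at time $u$. Some $v\in\mathbf S_u$ lies in $\mathcal X_t\setminus\mathcal C_t$. It was behind $j$ at time $t$, and it is ahead of $j$ now because (ii) did not occur. Therefore
$$\Delta_{jv}=\sum_{t<s\le u}g_{jv}(x_s)$$
is nonzero and has absolute value at least $|W_t(j,v)|$. By (10) and the absence of (i), (iii) and (iv), we have $j\in T_u(20h)$ and
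$$\Delta_{jv}\ne0,\qquad\hat\eta^{\,u}_{jv}(|\Delta_{jv}|)\le y_u(j):=\min\Big\{\frac1{4k\ell^2},\;256\varphi_u(j)+21\lambda_t\Big\}.\tag{11}$$

Given the entire stream, each item is the pivot with probability at most $1/h$. The probability of such a failure is therefore at most
$$\frac1h\sum_{u>t}\mathbb E\sum_{j\in T_u(20h)}\ \sum_{v\in\mathbf S_u}\mathbf 1[(11)\text{ holds}].\tag{12}$$

To bound the term for $u$, condition only on the unordered set $\mathcal X_u$, including its tags. This determines $T_u(20h)$, $\mathbf S_u$, $\hat\eta^{\,u}$ and $y_u$. The last $u-t<\ell$ arrivals form a uniform subset of $\mathcal X_u$ of that size.

Fix $j,v$ and write $y=y_u(j)$. If (11) is possible, let $\theta>0$ be the least value of $|\Delta_{jv}|$ over the subsets that satisfy it. Clip the $u$ numbers $g_{jv}(x)/\theta$, $x\in\mathcal X_u$, to $[-1,1]$. Their mean square is then at most $y$.

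The subset contains a number changed by clipping with probability at most $\ell y$. Otherwise, (11) requires its clipped sum to have absolute value at least 1. The mean of this sum is at most $\ell\sqrt y\le1/2$ in absolute value. Its variance, under sampling without replacement, is at most $\ell y$. By Chebyshev's inequality, (11) has conditional probability at most $5\ell y$ in total.

Since $k\ell^2y_u(j)\le C\min\{1,k\ell^2\varphi_u(j)\}+C\varepsilon_t$, expression (12) is at most
$$\frac C\ell\sum_uB_u(k\ell^2)+C\varepsilon_t.$$

**Summation.** Each time $u$ belongs to at most $\ell$ intervals $[t,t+\ell)$. Collecting the bounds gives
$$\sum_{t\le n}b(t,\ell)\le\frac1n+C\sum_{t\le n}B_t(k\ell^2)+C\ell\sum_{t<n}\Pr(J_{t+1}\ne J_t)+C\sum_{t\le n}\varepsilon_t.$$
The last sum is at most $\ell\sum_t\sqrt{k\lambda_t}\le C\ell\sqrt{kn\log n}$. By Propositions 2 and 3, and since $h\le n$, Proposition 4 applies with $\Gamma=Cn^{3/2}\sqrt{k\log n}/h$. ∎

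### A.5 Proof of Proposition 7

Let $P$ be uniform on the standard basis of $\mathbb R^D$, with $D=\lceil10n^2/k\rceil$. Items are then ranked by how often their value has occurred. The expected number of items with a repeated value is at most $n^2/D\le k/10$. So, at any time $n/2\le t<n$, at most $k-2$ items are repeated with probability at least $4/5$.

On this event, at least $t-k-m\ge n/4$ unrepeated items lie outside $\mathcal R_t$. The next arrival equals one of them with probability at least $n/(4D)$. At most $k$ items are then repeated, so the old copy enters the summary and forces a rebuild. Summing over $t$ gives $\Omega(n^2/D)=\Omega(k)$. ∎

## B Additional Related Work

**Buffers for Changing Rankings.** The closest work is Chowdhury et al. (2024), from which we take the problem and the notion of a reservoir. Yi et al. (2003) reduce the number of refills of a database top-$k$ view by storing additional rows. There, an update changes one row, whereas each arrival here changes every score. Munro and Paterson (1980) show that $\Theta(\sqrt n)$ stored items are necessary and sufficient to find a median with high probability in one pass over randomly ordered data, without rebuilds. Devroye et al. (2013) bound leader changes under independent random-walk perturbations. Our scores may be arbitrarily correlated, and a reservoir must also anticipate which item will lead next.

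**Techniques.** The Gaussian counterpart of Lemma 1(b) goes back to Nazarov (2003), and for a single affine function it is an inequality of Kolmogorov–Rogozin type. The marking argument in A.2 follows Clarkson and Shor (1989). Removing successive coresets, so that some layer survives a bounded number of exceptions, is the peeling method of Agarwal et al. (2008). Conditioning on the unordered prefix in A.4 is a form of backwards analysis (Seidel, 1993).
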